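\documentclass[onecolumn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{The Approximability of Minkowski Weighted k-Means:\\ A Worst-Case Threshold and a Linear-Time Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Minkowski weighted $k$-means ($mwk$-means) algorithm learns separate feature weights for every cluster by locally minimising a sum of power means of dispersions. We determine how closely the global minimum can be approached in polynomial time. With $m$ features, exponent $p>1$ and a fixed number $k$ of clusters, keeping one feature per cluster gives the approximation ratio $m^{p-1}$. We prove that no efficient algorithm does much better. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent cannot be reduced below $(p-1)(1-O(1/k))$. If the Small Set Expansion Hypothesis also holds, it cannot be reduced at all, even for $k=2$. We then introduce Sample Seeding, which estimates both the centroid and the weights of each cluster from a small random sample. It comes within a factor $1+\varepsilon$ of any balanced clustering of bounded kurtosis in polynomial time. On mixtures with log-concave marginals, mixing proportions bounded below and polynomially many features, it comes within $1+\varepsilon$ of the global minimum in linear time. This requires no separation between components and no bound on the magnitude of cluster-specific noise.
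\end{abstract}

\section{Introduction}
Many clustering methods define a good partition through an objective function and then search for one with a local procedure. For $k$-means \cite{macqueen}, the gap between these two steps is well understood. Careful seeding gives an expected cost within $O(\log k)$ of the minimum \cite{arthur}. For fixed $k$, a factor $1+\varepsilon$ can be reached in linear time, whatever the number of features \cite{kumar}.

However, $k$-means is easily misled by noisy features. Feature-weighted methods respond by learning the relevance of each feature along with the partition \cite{chan,huang,survey,deng}. Among them, the Minkowski weighted $k$-means ($mwk$-means) algorithm \cite{mwk} gives each cluster its own weights. Its output depends heavily on its starting point, so it is run with dedicated initialisations \cite{mwk,zhang} or with many restarts. For instance, the Cluster-Adaptive Feature Extraction (CAFE) method of de Amorim and Makarenkov \cite{cafe} keeps, for each exponent, the run with the lowest objective out of fifty.

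The same paper shows that the objective is a sum of power means of within-cluster dispersions, and uses this to bound its value and describe the weights. These results concern a given partition. They leave open whether any efficient procedure can find a partition whose value is close to the minimum. To our knowledge, neither an approximation guarantee nor a hardness of approximation result has been published for this objective.

This paper answers the question both in the worst case and for the mixture models in which feature weighting is usually studied. The answers are very different, and the power-mean form explains both. A mean of negative order in effect counts the features in which a cluster is compact, which lets it encode hard combinatorial problems. On the other hand, the loss from using estimated weights is controlled by weighted averages over the features, so a sample of constant size can suffice however many features there are.

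For fixed $k$ and $p$, our contributions are: (i) a polynomial-time algorithm with ratio $m^{p-1}$, where $m$ is the number of features; (ii) a proof that this exponent is optimal up to a factor $1-O(1/k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and exactly optimal for every $k\ge2$ if the Small Set Expansion Hypothesis also holds (Theorem~\ref{thm:hard}); (iii) a proof that the geometric mean is harder still, while orders in $(0,1]$ admit constant ratios (Theorem~\ref{thm:orders}); (iv) an initialisation that competes within $1+\varepsilon$ with every balanced clustering of bounded kurtosis (Theorem~\ref{thm:kurt}); and (v) a linear-time approximation scheme for the global minimum on mixtures with log-concave marginals (Theorem~\ref{thm:linear} and Corollary~\ref{cor:mix}).

\section{Related work}

\subsection{Minkowski weighted $k$-means}
Let $X=\{x_1,\ldots,x_n\}$ be a data set with $m$ features. We fix $p>1$ and write $q=1/(p-1)$, so that $pq=q+1$. A clustering $S=\{S_1,\ldots,S_k\}$ is a partition of $X$. The $mwk$-means algorithm \cite{mwk} minimises
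\begin{equation}\label{eq:mwk}
W_p(S,Z,w)=\sum_{l=1}^k\sum_{x_i\in S_l}\sum_{v=1}^m w_{lv}^p\,|x_{iv}-z_{lv}|^p
\end{equation}
in turn over the clustering, the centroids $z_l$, and the weights $w_{lv}\ge0$, which satisfy $\sum_v w_{lv}=1$. No step increases \eqref{eq:mwk}.

For $A\subseteq X$, let $D_v(A,z)=\sum_{x_i\in A}|x_{iv}-z|^p$. Its minimiser is the Minkowski centre, and its minimum $D_v(A)$ is the dispersion of feature $v$. The optimal weights of $A$ and the resulting cost are
\begin{equation}\label{eq:phi}
w_v=\frac{D_v(A)^{-q}}{\sum_u D_u(A)^{-q}},\qquad
\Phi(A)=\Big(\sum_{v=1}^m D_v(A)^{-q}\Big)^{1-p}.
\end{equation}
If some dispersions vanish, the weight is shared equally among those features and $\Phi(A)=0$. We write $W_p(S)=\sum_l\Phi(S_l)$ and $\OPT=\min_S W_p(S)$. Empty clusters are allowed. This does not change $\OPT$, because splitting a cluster never raises the cost.

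Let $M_r(d)=(\frac1m\sum_v d_v^r)^{1/r}$ be the power mean of order $r$, with $M_0$ the geometric mean. De Amorim and Makarenkov \cite{cafe} observed that $\Phi(A)$ is $m^{1-p}$ times the power mean of order $-q$ of the dispersions of $A$. From \eqref{eq:phi},
\begin{equation}\label{eq:sandwich}
m^{1-p}\min_v D_v(A)\le\Phi(A)\le\min_v D_v(A),
\end{equation}
where the first inequality is their lower bound. We will also use the fact that two points whose values in a feature differ by $\Delta$ contribute at least $2^{1-p}\Delta^p$ to its dispersion.

Two earlier initialisations set the weights as well as the centroids. The anomalous-cluster method of \cite{mwk} does so cluster by cluster, while MWK++ \cite{zhang} starts all clusters from common weights. Neither comes with a bound on the objective reached.

\subsection{Approximation algorithms and hardness}\label{sec:cited}
An algorithm has \emph{ratio} $\varrho$ if, with probability at least $2/3$, it returns a clustering of cost at most $\varrho$ times the minimum. Our running times count exact arithmetic operations and powers, and charge $O(t)$ for the Minkowski centre of $t$ numbers. Our lower bounds use integer data and hold in the usual bit model.

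Enumerating geometric partitions and estimating centroids from small samples both go back to Inaba, Katoh and Imai \cite{inaba}. Sampling led to linear-time schemes for $k$-means \cite{kumar} and for other dissimilarities that are fixed in advance \cite{ackermann}. The closest precursor of our algorithm is that of Procopiuc et al.\ \cite{procopiuc}, which finds the relevant features of a box-shaped cluster from $O(\log m)$ sampled points, for a different objective.

If $k$ is part of the input, no finite ratio is possible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, by the kind of covering argument known for clustering around lines \cite{megiddo}. Indeed, given a set cover instance, let feature $v$ be zero on the $v$th set and take distinct non-zero values elsewhere. Then $\OPT=0$ exactly when $k$ sets form a cover. This argument says nothing about fixed $k$, the case studied here. For that case we use the following results, in which $\tau(H)$ is the size of a smallest vertex cover of $H$.

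\begin{enumerate}
\item[(H1)] Let $k\ge4$ and $1<\gamma<(k-1)^2/(2k)$. Given a $k$-partite $k$-uniform hypergraph $H$, its parts, and an integer $b\ge1$, it is NP-hard to distinguish $\tau(H)\le b$ from $\tau(H)\ge\gamma b$ \cite{sachdeva}. (The vertex weights in that paper are removed by rounding them and duplicating vertices.)
\item[(H2)] The same holds for $k=3$ and some $\gamma>1$. This follows from the constant gap for vertex cover in graphs of bounded degree \cite{py,almss}. Subdividing every edge twice makes the graph tripartite and adds the number of edges, which is $O(\tau)$, to $\tau$. Each edge then receives a private third vertex.
\item[(H3)] Assume the Small Set Expansion Hypothesis (SSEH) \cite{sse}, and let $\delta>0$. It is NP-hard to distinguish bipartite graphs with $N$ vertices per side that contain a complete bipartite subgraph with $(1/2-\delta)N$ vertices per side from those containing none with $\delta N$ per side \cite[Lemma 9]{manurangsi}.
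\item[(H4)] Finding a largest complete bipartite subgraph with equal sides, called a \emph{balanced biclique}, in a bipartite graph is NP-hard \cite{johnson}.
\end{enumerate}

\section{Theoretical analysis}
We begin with arbitrary data sets. We first turn \eqref{eq:sandwich} into an algorithm, then show that its ratio is essentially the best available, and finally compare negative orders of the power mean with other orders.

\subsection{One feature per cluster}
The bounds in \eqref{eq:sandwich} involve only the most compact feature of a cluster. This simpler criterion can be minimised exactly.

\begin{proposition}\label{prop:upper}
For fixed $k$, a clustering $S$ with $W_p(S)\le m^{p-1}\,\OPT$ can be found deterministically in time $(nm)^{O(k)}$.
\end{proposition}
\begin{proof}
Let $V(S)=\sum_l\min_v D_v(S_l)$. Then
\[
\min_S V(S)=\min_{v_1,\ldots,v_k}\ \min_{z\in\mathbb{R}^k}\ \sum_{i=1}^n\min_l|x_{iv_l}-z_l|^p .
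\]
For a minimising choice on the right, assigning each point to the first index $l$ that attains its minimum gives a minimiser of $V$. Once $v_1,\ldots,v_k$ are fixed, this assignment is determined by the signs of the affine functions $(x_{iv_l}-z_l)\pm(x_{iv_j}-z_j)$ of $z$. There are at most $nk^2$ such functions on $\mathbb{R}^k$, so their sign patterns can be listed in time $n^{O(k)}$ \cite{eos}. Trying all patterns for all $m^k$ choices of features gives a minimiser $S$ of $V$. For an optimal $S^*$, \eqref{eq:sandwich} yields $W_p(S)\le V(S)\le V(S^*)\le m^{p-1}W_p(S^*)$.
\end{proof}

This algorithm cannot tell a cluster that is compact in one feature from a cluster that is compact in many. We show next that searching for the latter is the source of the difficulty.

\subsection{Hardness of approximation}
In this section, we fix $k\ge2$ and work through an intermediate colouring problem.

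\begin{dfn}
An \emph{avoidance instance} consists of a finite set $E$ and $k$ lists $\mathcal{F}_1,\ldots,\mathcal{F}_k$, each of $N$ subsets of $E$, with repetitions allowed. For a colouring $\chi:E\to\{1,\ldots,k\}$, let $a_l(\chi)$ be the number of sets in $\mathcal{F}_l$ that contain no element of colour $l$. Put $a(\chi)=\min_l a_l(\chi)$ and $a^*=\max_\chi a(\chi)$.
\end{dfn}

We encode an instance as a data set with $n=|E|+2k$ points and $m=kN$ features, using an integer $B\ge2m$. The points are the elements of $E$ together with two \emph{anchors} $b_l,b_l'$ of each type $l$. Every set $F\in\mathcal{F}_l$ gives one feature. In this feature, $b_l$ and the elements of $E\setminus F$ have value $0$, and $b_l'$ has value $1$. We call these points \emph{low}. The remaining points, which include all anchors of other types, take the distinct values $1+nB,\ 1+(n-1)B,\ldots$ in any order.

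A cluster is \emph{low in $v$} if all its points are low in $v$. A point that is not low differs by at least $B$ from every other point. Hence, for $|A|\ge2$,
\begin{equation}\label{eq:lowhigh}
D_v(A)\le1\ \text{ if $A$ is low in $v$},\qquad
2^{1-p}B^p\le D_v(A)\le n(2nB)^p\ \text{ otherwise}.
\end{equation}

\begin{lemma}\label{lem:encode}
This data set has the following properties.
\begin{enumerate}
\item[(a)] There is a clustering in which every cluster has at least two points and is low in at least $a^*$ features. If $a^*\ge1$, then $\OPT\le k\,(a^*)^{1-p}$.
\item[(b)] From any clustering $S$ one can compute in polynomial time a colouring $\chi$ such that some cluster has all dispersions at least $2^{1-p}$ and is low in at most $a(\chi)$ features. Moreover, $W_p(S)\ge(2a(\chi)+1)^{1-p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any colouring $\chi$, the cluster $\chi^{-1}(l)\cup\{b_l,b_l'\}$ is low in exactly $a_l(\chi)$ features. Taking an optimal colouring and applying \eqref{eq:phi} and \eqref{eq:lowhigh} proves (a).

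For (b), suppose first that some cluster $A$ contains anchors of two types. Then $A$ is low in no feature, and any $\chi$ will do. Otherwise, since there are $k$ types and $k$ clusters, we may number the clusters so that $b_l,b_l'\in S_l$. Colour the elements of $E\cap S_l$ with $l$, and let $A=S_l$ for an index with $a_l(\chi)=a(\chi)$. Its two anchors ensure that every dispersion is at least $2^{1-p}$. In both cases, as $(2^{1-p})^{-q}=2$,
\[
\sum_v D_v(A)^{-q}\le2a(\chi)+2mB^{-pq}\le2a(\chi)+1 .
\]
The claim follows from $W_p(S)\ge\Phi(A)$.
\end{proof}

Thus, an algorithm with ratio $m^{\theta(p-1)}$ yields a colouring with
\begin{equation}\label{eq:transfer}
2a(\chi)+1\ge k^{-q}\,m^{-\theta}\,a^* .
\end{equation}
To exploit this, we need a gap in $a^*$ that is a large power of $m$. We obtain it by the randomised product technique of Berman and Schnitger \cite{berman}. For $\gamma>1$, the \emph{$\gamma$-gap problem} is the following: given an avoidance instance and integers $1\le\beta<\alpha\le N$ with $\beta/N\le(\alpha/N)^\gamma$, distinguish $a^*\ge\alpha$ from $a^*\le\beta$.

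\begin{lemma}\label{lem:amplify}
Let $0\le\theta<1-1/\gamma$. If a randomised polynomial-time algorithm has ratio $m^{\theta(p-1)}$, then the $\gamma$-gap problem can be solved in randomised polynomial time with bounded error.
\end{lemma}
\begin{proof}
Let $Q=|E|+N+k$, which we may assume is large. Fix an integer $h$ with $h(1-1/\gamma-\theta)\ge4$. Put $s=\beta/N$, and let $t$ be the least integer with $s^t\le Q^{-h}$. Since $1/N\le s\le1-1/N$, we have $t\le hN\ln Q+1$ and $s^t\ge Q^{-h-1}$.

Build a new instance on the same set $E$. Its $l$th list contains $Q^h$ independent random sets, each the union of $t$ independent uniform draws from $\mathcal{F}_l$. We mark its quantities with a prime. For a fixed colouring, $a_l'(\chi)$ is binomial with mean $Q^h(a_l(\chi)/N)^t$.

Suppose that $a^*\le\beta$. For every $\chi$, one of these means is at most $1$, and so
\[
\Pr[a'(\chi)\ge Q^2]\le 1/(Q^2)!\le2^{1-Q^2}.
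\]
There are $k^{|E|}\le2^{Q^2/4}$ colourings. Hence, with probability $1-o(1)$, all of them have $a'(\chi)<Q^2$.

Suppose instead that $a^*\ge\alpha$. For an optimal colouring, all $k$ means are at least $Q^hs^{t/\gamma}\ge Q^{h(1-1/\gamma)-1}$. By Chebyshev's inequality, with probability $1-o(1)$ the new optimum is at least half of this number. Encode the new instance, with $m=kQ^h$ and $B=2m$, and run the algorithm. When it succeeds, \eqref{eq:transfer} gives
\[
2a'(\chi)+1\ge\frac{Q^{h(1-1/\gamma-\theta)-1}}{2k^{q+\theta}}\ge\frac{Q^3}{2k^{q+1}}\ge2Q^2+1 .
\]
Testing whether $a'(\chi)\ge Q^2$ therefore separates the two cases.
\end{proof}

It remains to find hard gap problems with large $\gamma$. The value $a^*$ is governed by the worst of the $k$ lists, whereas a vertex cover is charged for its total size. We reconcile the two by taking $k$ cyclically shifted copies of a hypergraph.

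\begin{lemma}\label{lem:sources}
\begin{enumerate}
\item[(a)] From a $k$-partite $k$-uniform hypergraph $H$ with at most $N$ vertices, one can build an avoidance instance with lists of length $N$ and $a^*=N-\tau(H)$.
\item[(b)] From a bipartite graph with $N$ vertices per side, one can build an avoidance instance with lists of length $N$ in which $a^*$ is the largest side of a balanced biclique.
\end{enumerate}
Both constructions take time polynomial in $N$.
\end{lemma}
\begin{proof}
(a) Index the parts $V_i$ of $H$ and the colours by $\mathbb{Z}_k$. Let $E$ consist of the pairs $(e,j)$, where $e$ is an edge and $j\in\mathbb{Z}_k$. For each colour $l$ and each vertex $u\in V_i$, put the set
\[
F_{l,u}=\{(e,i-l):u\in e\}
\]
in $\mathcal{F}_l$. Pad the lists to length $N$ with empty sets.

Given $\chi$, say that $(e,j)$ \emph{selects} the vertex of $e$ in $V_{\chi(e,j)+j}$. For $u\in V_i$, the set $F_{l,u}$ contains colour $l$ exactly when some pair $(e,i-l)$ selects $u$. For each $j$, the vertices selected by the pairs $(e,j)$ form a vertex cover. Hence $\sum_l(N-a_l(\chi))\ge k\tau(H)$, which gives $a(\chi)\le N-\tau(H)$. Conversely, we can colour every pair so that it selects a vertex of one fixed minimum cover. Then $a_l(\chi)\ge N-\tau(H)$ for all $l$.

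(b) Let $E$ be the set of non-adjacent pairs with one vertex on each side. Each left vertex contributes to $\mathcal{F}_1$ the set of pairs containing it, and each right vertex does the same for $\mathcal{F}_2$. Any further list consists of $N$ copies of $E$. A pair in a set counted by $a_1(\chi)$ and in a set counted by $a_2(\chi)$ must have a colour $l\ge3$, which forces $a(\chi)=0$. So if $a(\chi)>0$, the vertices counted by $a_1(\chi)$ and $a_2(\chi)$ form a biclique. Conversely, given a balanced biclique, colour the pairs meeting its left side with $2$ and all other pairs with $1$. All its vertices are then counted, and $a_l(\chi)=N$ for $l\ge3$.
\end{proof}

We can now prove the lower bound that accompanies Proposition~\ref{prop:upper}.

\begin{theorem}\label{thm:hard}
Fix $p>1$, $k\ge2$ and $\theta\ge0$, and assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomised polynomial-time algorithm for the $mwk$-means objective has ratio $m^{\theta(p-1)}$ in any of the following cases:
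\begin{enumerate}
\item[(i)] $k\ge4$ and $\theta<1-2k/(k-1)^2$;
\item[(ii)] $k=3$ and $\theta<\theta_3$, where $\theta_3>0$ is an absolute constant;
\item[(iii)] $k\ge2$ and $\theta<1$, provided that SSEH holds.
\end{enumerate}
For every fixed $\delta>0$, this remains true for data sets with $n\le m^\delta$ in which all features have the same range.
\end{theorem}
\begin{proof}
In cases (i) and (ii), choose $\gamma$ as allowed by (H1) or (H2) with $\theta<1-1/\gamma$. Given $H$ and $b$, apply Lemma~\ref{lem:sources}(a) with $N=|V(H)|+\lceil\gamma b\rceil$, and set $\alpha=N-b$ and $\beta=N-\lceil\gamma b\rceil$. By Bernoulli's inequality,
\[
\beta/N\le1-\gamma b/N\le(1-b/N)^\gamma=(\alpha/N)^\gamma .
\]
The $\gamma$-gap problem is therefore NP-hard.

In case (iii), choose any $\gamma>1$ with $\theta<1-1/\gamma$. Apply (H3) with parameter $6^{-\gamma}$ and Lemma~\ref{lem:sources}(b), and set $\alpha=\lceil N/3\rceil$ and $\beta=\lfloor6^{-\gamma}N\rfloor$. Again, the $\gamma$-gap problem is NP-hard.

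Lemma~\ref{lem:amplify} now gives the result. In its proof, $n\le2Q$ and $m\ge Q^h$, and $h$ may be taken as large as we wish. Every feature has minimum $0$ and maximum $1+nB$.
\end{proof}

In particular, for every $\varepsilon>0$ the ratio $m^{p-1-\varepsilon}$ is out of reach for all sufficiently large fixed $k$, assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The theorem applies to every initialisation and restart policy that runs in polynomial time. Range normalisation does not help, as it multiplies all costs on these data sets by the same number.

\subsection{The role of the order of the mean}
We now vary the order of the mean while keeping $p$ fixed. Let
\[
F_r(S)=\sum_{l=1}^kM_r\big(D_1(S_l),\ldots,D_m(S_l)\big).
\]
Up to scaling, $r=-q$ gives $mwk$-means and $r=1$ gives the unweighted criterion. The order $r=0$ appears as the upper bound in \cite{cafe}. It is also the criterion obtained when the weights of a cluster have product one, as in clustering with adaptive distances \cite{diday}.

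\begin{theorem}\label{thm:orders}
Fix $p>1$ and $k\ge2$.
\begin{enumerate}
\item[(a)] For every fixed integer $c\ge1$, approximating the minimum of $F_0$ within $2^{(nm)^c}$ is NP-hard.
\item[(b)] For $0<r\le1$, the minimum of $F_r$ can be approximated in polynomial time within $O(k^{p+1/r-2}\log^2k)$, a ratio independent of $n$ and $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Encode the instance of Lemma~\ref{lem:sources}(b) with $B=(8kn^22^{(nm)^c})^m$, which has polynomially many digits. By Lemma~\ref{lem:encode} and \eqref{eq:lowhigh},
\[
\min F_0\le kn(2n)^pB^{p(1-a^*/m)},\qquad F_0(S)\ge2^{1-p}B^{p(1-a(\chi)/m)},
\]
where $\chi$ is the colouring computed from $S$. If $a(\chi)<a^*$, the ratio of $F_0(S)$ to the minimum is at least $B^{p/m}/(kn(4n)^p)>2^{(nm)^c}$. An approximation within the stated ratio would thus determine $a^*$, which is NP-hard by (H4).

(b) Let $T(S)$ be the vector with entries $\sum_lD_v(S_l)$. The function $M_r$ is concave and homogeneous, and $M_r^r$ is subadditive. Together with H\"older's inequality, this gives
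\[
F_r(S)\le M_r(T(S))\le k^{1/r-1}F_r(S).
\]
Consider the clusterings given by decision trees with at most $k$ leaves, in which each node compares one feature with a threshold. There are $(nm)^{O(k)}$ of them, and they are unchanged by rescaling features. Gamlath et al.\ \cite{gamlath} show that one of them has $\sum_vT_v(S)$ within a factor $\kappa=O(k^{p-1}\log^2k)$ of its minimum over all clusterings.

Let $S^*$ minimise $F_r$, and let $\omega$ be a positive vector. Rescaling feature $v$ by $\omega_v^{1/p}$ shows that some tree clustering satisfies $\omega\cdot T(S)\le\kappa\,\omega\cdot T(S^*)$. Now $M_r$ is the infimum of its tangent planes at positive points, each of the form $d\mapsto\omega\cdot d$ with $\omega$ positive. Hence some tree clustering has $M_r(T(S))\le\kappa M_r(T(S^*))$. The best tree clustering therefore has ratio at most $\kappa k^{1/r-1}$.
\end{proof}

The dependence on the number of features thus appears when the order stops being positive. This is also the point at which one very compact feature can make the cost of a cluster arbitrarily small.

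\section{Sample Seeding}
In this section, we introduce an initialisation with approximation guarantees. In the hard data sets above, a single point can change a dispersion by a large factor, and a small sample will miss that point. When dispersions are not dominated by a few points, a small sample from a cluster provides both its centroid and its weights. Algorithm~\ref{alg:seed} describes the method. Each trial takes time $O(k(n+t)m)$, and the returned clustering has $W_p(S)$ no larger than the lowest score.

\begin{algorithm}
\caption{Sample Seeding for $mwk$-means}\label{alg:seed}
\begin{algorithmic}[1]
\Require Data set $X$, number of clusters $k$, exponent $p$, sample size $t$, number of trials $R$.
\Ensure Clustering $S=\{S_1,\ldots,S_k\}$.
\For{each of $R$ independent trials}
 \For{$l=1,\ldots,k$}
  \State Draw a sample $T_l$ of $t$ points from $X$, uniformly and with replacement.
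  \State Set $z_l$ to the Minkowski centre of $T_l$, and $w_l$ to the weights \eqref{eq:phi} of $T_l$.
 \EndFor
 \State Compute the score $\sum_i\min_l\sum_vw_{lv}^p|x_{iv}-z_{lv}|^p$.
\EndFor
\State Using the trial of lowest score, assign each point to a cluster attaining its minimum.
\State \Return this clustering, optionally improved by further $mwk$-means iterations.
\end{algorithmic}
\end{algorithm}

\subsection{Estimating the weights of one cluster}
Let $A$ be a non-empty cluster with Minkowski centre $z$, and let $x$ be a uniformly random point of $A$. For each feature with $D_v(A)>0$, put
\[
s_v=(D_v(A)/|A|)^{1/p},\qquad Y_v=(x_v-z_v)/s_v .
\]

\begin{dfn}
The cluster $A$ has \emph{kurtosis at most $K$}, where $K\ge1$, if $\E|Y_v|^{2p}\le K$ for every feature with $D_v(A)>0$.
\end{dfn}

For $p=2$ this is the usual kurtosis. Let $T$ consist of $t$ independent uniform draws from $A$, with Minkowski centre $\hat z$ and weights $\hat w$. Define
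\[
\cost(A\mid T)=\sum_v\hat w_v^pD_v(A,\hat z_v),\qquad
\rho_v=\frac{D_v(T)}{t\,s_v^p},\qquad
\lambda_v=\frac{D_v(A,\hat z_v)}{D_v(A)} .
\]
From now on, $0<\varepsilon\le1$, and $c$ denotes a sufficiently large constant that depends only on $p$ and may differ between statements.

\begin{lemma}\label{lem:seed}
Let $A$ have positive dispersions and kurtosis at most $K$, and let $t\ge(2K/\varepsilon)^c$. Suppose that there is an event $\mathcal{G}$ of probability at least $3/4$, on which all $\rho_v$ are positive, such that $\E[\rho_v^{-6pq}\mathbf{1}_{\mathcal{G}}]\le K$ for every $v$. Then $\cost(A\mid T)\le(1+\varepsilon)\Phi(A)$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Here $C$ denotes positive quantities bounded by a power of $2K$ depending only on $p$. Let $w$ be the optimal weights of $A$. By \eqref{eq:phi}, $w_v^pD_v(A)=w_v\Phi(A)$, and on $\mathcal{G}$ we have $\hat w_v=w_v\rho_v^{-q}/\sum_uw_u\rho_u^{-q}$. With $U_v=\rho_v^{-pq}\lambda_v$, Jensen's inequality gives
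\begin{equation}\label{eq:identity}
\frac{\cost(A\mid T)}{\Phi(A)}=\frac{\sum_vw_vU_v}{\big(\sum_vw_v\rho_v^{-q}\big)^p}
\le\Big(\sum_vw_vU_v\Big)\Big(\sum_vw_v\rho_v\Big)^{pq}.
\end{equation}

Fix $v$. Let $f(y)=(\E|Y_v-y|^p)^{1/p}$, and let $\hat f$ be the same function computed on the sample. Both are $1$-Lipschitz, and $f\ge f(0)=1$. The minimiser $\zeta$ of $\hat f$ satisfies $\rho_v=\hat f(\zeta)^p$ and $\lambda_v=f(\zeta)^p$. By the triangle inequality, $|\zeta|\le\hat f(0)+\hat f(\zeta)\le2\hat f(0)$. Hence $\lambda_v\le(1+2\hat f(0))^p$, and $\E\lambda_v^2\le C$. H\"older's inequality then gives
\begin{equation}\label{eq:ui}
\E[U_v^{3/2}\mathbf{1}_{\mathcal{G}}]\le(\E\lambda_v^2)^{3/4}\,\E[\rho_v^{-6pq}\mathbf{1}_{\mathcal{G}}]^{1/4}\le C .
\end{equation}

For $|y|\le4$, the average $\hat f(y)^p$ has mean $f(y)^p$ and variance at most $C/t$. Also $|\hat f-f|\le|\hat f^p-f^p|$, because $f\ge1$. Let $\delta=t^{-1/6}\le1/2$. Chebyshev's inequality on a grid of spacing $\delta/3$ shows that $|\hat f-f|\le\delta$ throughout $[-4,4]$, except with probability $C/(\delta^3t)=Ct^{-1/2}$. Outside this exceptional event, $|\zeta|\le4$, and so
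\[
\hat f(\zeta)\ge1-\delta,\qquad f(\zeta)\le\hat f(0)+\delta\le1+2\delta .
\]
These bounds imply $U_v\le1+C\delta$. Using \eqref{eq:ui} and H\"older's inequality on the exceptional event, we obtain
\[
\E[(U_v-1)_+\mathbf{1}_{\mathcal{G}}]\le C\delta+C\,(t^{-1/2})^{1/3}\le Ct^{-1/6}.
\]
Moreover, $\rho_v\le\hat f(0)^p$, so $\E(\rho_v-1)_+\le Ct^{-1/2}$.

Average these two estimates with the weights $w_v$, and apply Markov's inequality to each with failure probability $1/8$. With probability at least $1/2$, the event $\mathcal{G}$ holds and both sums on the right of \eqref{eq:identity} are at most $1+Ct^{-1/6}$. The choice of $t$ completes the proof.
\end{proof}

Equation~\eqref{eq:identity} shows that the sample need not be accurate in every feature. The remaining danger is a feature that looks far more compact in the sample than in the cluster, and so attracts most of the weight. A sample of logarithmic size excludes this.

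\begin{theorem}\label{thm:kurt}
Let $S^\circ$ be any clustering of $X$ whose non-empty clusters have at least $n/K$ points and kurtosis at most $K$. With $t=\lceil(2K/\varepsilon)^c\ln(4m)\rceil$ and $R=\lceil2(2K^t)^k\rceil$, Algorithm~\ref{alg:seed} returns a clustering with
\[
W_p(S)\le(1+\varepsilon)W_p(S^\circ)
\]
with probability at least $2/3$. For fixed $k$, $p$, $K$ and $\varepsilon$, its running time is linear in $n$ and polynomial in $m$.
\end{theorem}
\begin{proof}
Let $A$ be a non-empty cluster of $S^\circ$, and let $D_v(A)>0$. An independent copy $Y_v'$ of $Y_v$ satisfies $\E|Y_v-Y_v'|^p\ge1$ and $\E|Y_v-Y_v'|^{2p}\le4^pK$. By the Paley--Zygmund inequality, $|Y_v-Y_v'|^p\ge1/2$ with probability at least $\mu=1/(4^{p+1}K)$.

Split a sample from $A$ into $\lfloor t/2\rfloor\ge t/3$ disjoint pairs. By Chernoff's bound, at least $\mu t/6$ of them have this property, except with probability $e^{-\mu t/24}\le1/(4m)$. Thus, with probability at least $3/4$, we have $\rho_v\ge2^{-p}\mu/6$ for all features with $D_v(A)>0$. If some feature is constant on $A$, then on this event $\hat w$ is supported on such features and $\cost(A\mid T)=0$. Otherwise Lemma~\ref{lem:seed} applies, with $K$ replaced by a fixed power of $2K$.

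In one trial, $T_l$ falls entirely in a given non-empty $S_l^\circ$ with probability at least $K^{-t}$, and it is then a uniform sample from that cluster. Hence, with probability at least $(2K^t)^{-k}$, every non-empty cluster satisfies $\cost(S_l^\circ\mid T_l)\le(1+\varepsilon)\Phi(S_l^\circ)$. The score is at most the sum of these costs. All $R$ trials fail with probability at most $e^{-2}$.
\end{proof}

The theorem allows ties and categorical features. Some restriction on $K$ is necessary. Every clustering satisfies the hypotheses with $K=n$, so the lower bounds of Theorem~\ref{thm:hard} already apply when $K=m^\delta$.

\subsection{A linear-time scheme for the global minimum}
We now replace the condition on $S^\circ$ by a condition on the data, and remove the dependence of $t$ on $m$.

\begin{dfn}\label{def:regular}
Let $L\ge1$. The data set $X$ is \emph{$L$-regular} if $m\le n^L$ and $X$ can be partitioned into groups $G_j$, each of at least $n/L$ points, with the following property. For every group and feature there are $\mu_{jv}\in\mathbb{R}$ and $\sigma_{jv}>0$ such that
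\begin{enumerate}
\item[(R1)] $\sum_{x_i\in G_j}|x_{iv}-\mu_{jv}|^{2p}\le\sigma_{jv}^{2p}\,|G_j|$;
\item[(R2)] for every $u\ge0$, each interval of length $u\sigma_{jv}$ contains $x_{iv}$ for at most a fraction $L(u+n^{-1/3})$ of the points of $G_j$.
\end{enumerate}
\end{dfn}

The groups are unknown to the algorithm. They may overlap in space, and their number need not be $k$. The locations and scales are unrestricted, so any feature may be arbitrarily noisy in any group. When $v$ is fixed, we write $\mu_j$ and $\sigma_j$.

\begin{lemma}\label{lem:ball}
Let $X$ be $L$-regular, and fix a group $G_j$, a feature $v$, a number $z$ and $u>0$. The fraction of points of $G_j$ with $|x_{iv}-z|\le u(\sigma_j+|z-\mu_j|)$ is at most $4L(\sqrt u+n^{-1/3})$.
\end{lemma}
\begin{proof}
We may assume that $u\le1/4$. Let $\Delta=\sigma_j+|z-\mu_j|$. If $\sqrt u\,\Delta\le\sigma_j$, the points in question lie in an interval of length $2\sqrt u\,\sigma_j$, and (R2) applies. Otherwise $\sigma_j<\Delta/2$, so these points satisfy
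\[
|x_{iv}-\mu_j|\ge\Delta/2-u\Delta\ge\Delta/4>\sigma_j/(4\sqrt u).
\]
By (R1) the average of $|x_{iv}-\mu_j|$ is at most $\sigma_j$. Markov's inequality bounds their fraction by $4\sqrt u$.
\end{proof}

An optimal cluster may contain a few points of a distant group, and so have large kurtosis. The next lemma shows that such points can be moved at little cost. Call a non-empty cluster $A$ \emph{$\eta$-thick} if each \emph{piece} $A\cap G_j$ is either empty or has at least $\eta|G_j|$ points.

\begin{lemma}\label{lem:clean}
Let $X$ be $L$-regular with $n\ge(16kL)^3$. Put $\kappa=(16kL)^{-2p}/(2k)$ and $\eta=(\varepsilon\kappa)^2/k$. There is a clustering of cost at most $(1+\varepsilon)\OPT$ whose non-empty clusters are $\eta$-thick.
\end{lemma}
\begin{proof}
Let $S^*$ be optimal. For each group $G_j$, choose a cluster $S^*_{l(j)}$ containing at least $|G_j|/k$ of its points. Move every piece of $G_j$ with fewer than $\eta|G_j|$ points into that cluster. In the resulting clustering $S$, all non-empty clusters are $\eta$-thick. The set $P_j$ of moved points of $G_j$ has size at most $k\eta|G_j|$.

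Fix $l$ and $v$, and let $z$ be the Minkowski centre of $S_l^*$ in feature $v$. For $j$ with $l(j)=l$, put $\Delta=\sigma_j+|z-\mu_j|$. By Lemma~\ref{lem:ball} with $u=(16kL)^{-2}$, at most $|G_j|/(2k)$ points of $G_j$ lie within $u\Delta$ of $z$. Hence
\[
D_v(S_l^*\cap G_j,z)\ge\kappa\,|G_j|\,\Delta^p .
\]
On the other hand, the Cauchy--Schwarz inequality, Minkowski's inequality and (R1) give
\[
D_v(P_j,z)\le|P_j|^{1/2}\Big(\sum_{x_i\in G_j}|x_{iv}-z|^{2p}\Big)^{1/2}\le\sqrt{k\eta}\,|G_j|\,\Delta^p=\varepsilon\kappa\,|G_j|\,\Delta^p .
\]
Summing over these $j$ shows that $D_v(S_l)\le(1+\varepsilon)D_v(S_l^*)$. The lemma follows, since $\Phi$ is monotone and homogeneous in the dispersions.
\end{proof}

We next verify the hypotheses of Lemma~\ref{lem:seed} for thick clusters, with a sample size that does not grow with $m$.

\begin{lemma}\label{lem:thick}
Let $X$ be $L$-regular, let $A$ be $\eta$-thick, and put $K=(2L/\eta)^c$. If $n\ge K$ and $t\ge K$, then $A$ has positive dispersions and kurtosis at most $K$, and an event $\mathcal{G}$ as in Lemma~\ref{lem:seed} exists.
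\end{lemma}
\begin{proof}
Here $C$ denotes positive quantities bounded by a power of $2L/\eta$ depending only on $p$. The cluster $A$ has at most $L$ non-empty pieces, each containing at least a fraction $\pi=\eta/L$ of its points.

\emph{The scale of a feature.} Fix $v$. Among the groups meeting $A$, choose $j$ and $j'$, possibly equal, to maximise
\[
\Lambda=\sigma_j+\sigma_{j'}+|\mu_j-\mu_{j'}| .
\]
Let $\xi$ and $\xi'$ be the values of independent uniform points from these two pieces. Then
\[
\Lambda\le(\sigma_j+|\xi'-\mu_j|)+(\sigma_{j'}+|\xi-\mu_{j'}|)+|\xi-\xi'| .
\]
If $u\le1/2$ and $|\xi-\xi'|\le u\Lambda$, one of the two brackets is at least $\Lambda/4$. Then $|\xi-\xi'|$ is at most $4u$ times that bracket. Apply Lemma~\ref{lem:ball}, conditioning on $\xi'$ for the first bracket and on $\xi$ for the second. This gives
\begin{equation}\label{eq:pair}
\Pr[\,|\xi-\xi'|\le u\Lambda\,]\le\frac{16L}{\eta}\,(\sqrt u+n^{-1/3}),
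\end{equation}
a bound that holds trivially for $u>1/2$.

For a suitable $u=1/C$, the right side is at most $1/2$. Two independent points of $A$ therefore differ by more than $u\Lambda$ with probability at least $\pi^2/2$. The $p$th moment of their difference is at most $2^ps_v^p$, so $s_v\ge\Lambda/C>0$.

In the other direction, (R1) shows that the $L^{2p}$ norm of $x_v-\mu_j$ is at most $\Lambda/\eta$ on every piece, and hence on $A$. It follows that $s_v\le\Lambda/\eta$, that $|z_v-\mu_j|\le2\Lambda/\eta$, and that the $L^{2p}$ norm of $x_v-z_v$ is at most $3\Lambda/\eta$. Thus the kurtosis is at most $C$.

\emph{The lower tail of $\rho_v$.} Let $\mathcal{E}$ be the event that every non-empty piece receives at least $\pi t/2$ of the draws. By Chebyshev's inequality, it fails with probability at most $4L/(\pi t)\le1/8$. Condition on the piece of each draw. On $\mathcal{E}$, we can form $d=\lfloor\pi t/4\rfloor$ disjoint pairs of draws that are independent copies of $(\xi,\xi')$. If more than half of these pairs differ by more than $u\Lambda$, then $\rho_v>u^p/C$. By \eqref{eq:pair}, this fails with probability at most
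\[
2^d\big(C(\sqrt u+n^{-1/3})\big)^{d/2}.
\]
Put $y_n=n^{-2p/3}$ and take $u=(Cy)^{1/p}$. For some $C_1\ge1$ of the same form as $C$, we obtain
\[
\Pr[\mathcal{E},\ \rho_v\le y]\le\big(C_1y^{1/(2p)}\big)^{d/2}\qquad\text{for all }y\ge y_n .
\]
Let $y_0=C_1^{-4p}$. The assumption on $n$ ensures that $y_n\le y_0$, and
\begin{equation}\label{eq:tail}
\Pr[\mathcal{E},\ \rho_v\le y]\le y^{d/(8p)}\qquad\text{for }y_n\le y\le y_0 .
\end{equation}

\emph{The event $\mathcal{G}$.} Let $\mathcal{G}$ be the event that $\mathcal{E}$ holds and $\rho_v>y_n$ for all $v$. The assumption on $t$ ensures that $d\ge12(L+3)$ and $d/(8p)\ge6pq+1$. By \eqref{eq:tail},
\[
\Pr[\mathcal{E}\setminus\mathcal{G}]\le m\,n^{-d/12}\le n^{-3}\le1/8,
\]
so $\Pr[\mathcal{G}]\ge3/4$. Moreover, $\Pr[\mathcal{G},\ \rho_v\le y]\le y^{6pq+1}$ for all $0<y\le y_0$. Therefore
\[
\E[\rho_v^{-6pq}\mathbf{1}_{\mathcal{G}}]\le y_0^{-6pq}+6pq\int_0^{y_0}y^{-6pq-1}\Pr[\mathcal{G},\ \rho_v\le y]\,dy\le y_0^{-6pq}+6pq\le C. \qedhere
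\]
\end{proof}

Combining these lemmas gives an approximation scheme for the global minimum.

\begin{theorem}\label{thm:linear}
Let $X$ be $L$-regular with $n\ge(2kL/\varepsilon)^c$. With $t=\lceil(2kL/\varepsilon)^c\rceil$ and a number of trials that depends only on $k$, $L$, $\varepsilon$ and $p$, Algorithm~\ref{alg:seed} returns a clustering with
\[
W_p(S)\le(1+\varepsilon)\,\OPT
\]
with probability at least $2/3$. For fixed $p$, its running time is $2^{(2kL/\varepsilon)^{O(1)}}\,nm$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:clean} with accuracy $\varepsilon/3$, and call the resulting clustering $S^\circ$. Its parameter $\eta$ is at least an inverse polynomial in $2kL/\varepsilon$. Each non-empty $S^\circ_l$ has at least $\eta n/L$ points, so $T_l$ falls inside it with probability at least $(\eta/L)^t$. Given this, Lemmas~\ref{lem:thick} and~\ref{lem:seed} show that $\cost(S_l^\circ\mid T_l)\le(1+\varepsilon/3)\Phi(S_l^\circ)$ with probability at least $1/2$.

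The samples are independent. Hence a trial has score at most $(1+\varepsilon/3)^2\,\OPT\le(1+\varepsilon)\OPT$ with probability at least $2^{-k}(\eta/L)^{kt}$. It suffices to take $R=\lceil2^{k+1}(L/\eta)^{kt}\rceil$.
\end{proof}

The running time has the same form as that of the scheme for ordinary $k$-means in \cite{kumar}. We now show that regularity holds for a broad class of mixtures.

\begin{cor}\label{cor:mix}
Fix $k$, $p$, $\varepsilon$ and $\alpha,b>0$. Let $X$ consist of $n$ independent draws from a mixture on $\mathbb{R}^m$, where $m\le n^b$. Suppose that every mixing proportion is at least $\alpha$, and that every feature of every component has a log-concave density. With probability $1-O(1/n)$ over $X$, Algorithm~\ref{alg:seed}, with constant $t$ and $R$, achieves the ratio $1+\varepsilon$ in time $O(nm)$.
\end{cor}
\begin{proof}
Group the points by component. Except with exponentially small probability, each group has at least $\alpha n/2$ points. Condition on such a grouping, and standardise one feature of one component to mean $0$ and variance $1$. Its density is then at most $1$, and each of its moments is bounded by a constant depending only on its order \cite[Section 5]{lv}. Take $\mu=0$ and $\sigma^{2p}=1+\E|x|^{2p}$.

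By the Marcinkiewicz--Zygmund inequality for a sufficiently high moment, followed by Markov's inequality, (R1) fails with probability $O(n^{-b-1})$. By the Dvoretzky--Kiefer--Wolfowitz inequality, (R2) holds for any $L\ge\sigma$, except with probability $2\exp(-\alpha n^{1/3}/4)$. There are at most $n^b/\alpha$ pairs of a component and a feature. Hence $X$ is $L$-regular with the stated probability, for some $L$ depending only on $\alpha$, $b$ and $p$. Theorem~\ref{thm:linear} completes the proof.
\end{proof}

The corollary covers Gaussian mixtures with arbitrary means, positive variances and correlations. It still applies after uniform noise features are appended, and after Gaussian noise of any magnitude is added to any set of (component, feature) pairs. These are the two kinds of noise considered in \cite{cafe}. Since regularity is preserved by shifting and rescaling features, the data may also be normalised first.

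\subsection{Illustration: the effect of uniform initial weights}
The standard initialisation chooses $k$ distinct data points at random and sets all weights to $1/m$. The following example shows that it cannot replace Sample Seeding in Theorem~\ref{thm:linear}. We assume that ties are broken by cluster index and that an empty cluster keeps its previous parameters.

\begin{proposition}
Let $k=2$, let $n\ge6$ be even, and let $\varrho>1$. There is a $4p$-regular data set of $n$ points on which $mwk$-means with the standard initialisation returns a clustering of cost above $\varrho\,\OPT$ with probability at least $1-1/(n-1)$.
\end{proposition}
\begin{proof}
Let $N=n/2$, $m=\lceil n^{3p}\rceil+2$ and $0<\delta\le1$. For $a=1,\ldots,N$, put $y_a=a/N+a^2/(4N^3)$ and create the \emph{twins}
\[
x_a^\pm=\big(y_a,\ldots,y_a,\ \pm(1+\delta a/N)\big).
\]
Grouping by sign shows regularity, with $(\mu,\sigma)=(0,2)$ in the first $m-1$ features and $(\pm1,\delta)$ in the last. By \eqref{eq:sandwich}, it also shows that $\OPT\le n\delta^p$.

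With the stated probability, the initial centroids have different indices $a$ and $b$. For every index $e$, both $|y_a-y_b|$ and $|y_a+y_b-2y_e|$ are at least $1/(2N^3)$. So $|y_e-y_a|^p$ and $|y_e-y_b|^p$ differ by at least $(2N^3)^{-p}$. Over the first $m-1$ features this difference exceeds $4^p$, the most that the last feature can contribute. The first assignment therefore keeps all twins together, and both clusters are non-empty.

From then on, both centroids have last coordinate $0$, so twins are never separated. Some final cluster contains two pairs of twins, and all its dispersions are at least $2^{1-p}N^{-p}$. By \eqref{eq:sandwich}, the final cost is at least $(2m)^{1-p}N^{-p}$. This does not depend on $\delta$, which we may choose as small as needed.
\end{proof}

\section{Conclusion}
In this paper, we studied how well the $mwk$-means objective can be minimised for a fixed number of clusters. On arbitrary data, the ratio $m^{p-1}$ is obtained by keeping a single feature per cluster. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, its exponent is optimal up to a factor that tends to one as $k$ grows, and under SSEH it is optimal for every $k\ge2$. Cluster-specific weights therefore make the problem far harder than $k$-means, which has an approximation scheme in the same setting.

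This difficulty disappears on mixtures with log-concave marginals, however large their cluster-specific noise. There, a constant number of trials reaches the global minimum to any fixed accuracy, provided that the weights are seeded together with the centroids.

Our guarantees concern the objective rather than the recovery of true labels. The constants in Theorem~\ref{thm:linear} are large, and we have not evaluated Sample Seeding experimentally. Future work may determine which sample sizes suffice in practice, and study the regularised variants that add the mean dispersion to every feature, to which our lower bound does not apply.

\begin{thebibliography}{99}
\bibitem{macqueen} J. MacQueen, ``Some methods for classification and analysis of multivariate observations,'' in \emph{Proc. 5th Berkeley Symposium on Mathematical Statistics and Probability}, 1967.
\bibitem{arthur} D. Arthur and S. Vassilvitskii, ``k-means++: The advantages of careful seeding,'' in \emph{Proc. SODA}, 2007.
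\bibitem{kumar} A. Kumar, Y. Sabharwal, and S. Sen, ``Linear-time approximation schemes for clustering problems in any dimensions,'' \emph{Journal of the ACM}, vol. 57, 2010.
\bibitem{chan} E. Y. Chan, W. K. Ching, M. K. Ng, and J. Z. Huang, ``An optimization algorithm for clustering using weighted dissimilarity measures,'' \emph{Pattern Recognition}, vol. 37, 2004.
\bibitem{huang} J. Z. Huang, M. K. Ng, H. Rong, and Z. Li, ``Automated variable weighting in k-means type clustering,'' \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, vol. 27, 2005.
\bibitem{survey} R. C. de Amorim, ``A survey on feature weighting based K-Means algorithms,'' arXiv:1601.03483, 2016.
\bibitem{deng} Z. Deng, K.-S. Choi, Y. Jiang, J. Wang, and S. Wang, ``A survey on soft subspace clustering,'' \emph{Information Sciences}, vol. 348, 2016.
\bibitem{mwk} R. C. de Amorim and B. Mirkin, ``Minkowski metric, feature weighting and anomalous cluster initializing in K-Means clustering,'' \emph{Pattern Recognition}, vol. 45, 2012.
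\bibitem{zhang} X. Zhang and R. C. de Amorim, ``Scalable unsupervised feature selection via weight stability,'' arXiv:2506.06114, 2025.
\bibitem{cafe} R. C. de Amorim and V. Makarenkov, ``Cluster-adaptive feature extraction and its theoretical foundation with Minkowski weighted k-means,'' arXiv:2603.25958, 2026.
\bibitem{inaba} M. Inaba, N. Katoh, and H. Imai, ``Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering,'' in \emph{Proc. SoCG}, 1994.
\bibitem{ackermann} M. R. Ackermann, J. Bl\"omer, and C. Sohler, ``Clustering for metric and nonmetric distance measures,'' \emph{ACM Transactions on Algorithms}, vol. 6, 2010.
\bibitem{procopiuc} C. M. Procopiuc, M. Jones, P. K. Agarwal, and T. M. Murali, ``A Monte Carlo algorithm for fast projective clustering,'' in \emph{Proc. SIGMOD}, 2002.
\bibitem{megiddo} N. Megiddo and A. Tamir, ``On the complexity of locating linear facilities in the plane,'' \emph{Operations Research Letters}, vol. 1, 1982.
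\bibitem{sachdeva} S. Sachdeva and R. Saket, ``Nearly optimal NP-hardness of vertex cover on k-uniform k-partite hypergraphs,'' in \emph{Proc. APPROX}, 2011. arXiv:1105.4175.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{Journal of Computer and System Sciences}, vol. 43, 1991.
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{Journal of the ACM}, vol. 45, 1998.
\bibitem{sse} P. Raghavendra and D. Steurer, ``Graph expansion and the unique games conjecture,'' in \emph{Proc. STOC}, 2010.
\bibitem{manurangsi} P. Manurangsi, ``Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis,'' arXiv:1705.03581, 2017.
\bibitem{johnson} D. S. Johnson, ``The NP-completeness column: An ongoing guide,'' \emph{Journal of Algorithms}, vol. 8, no. 3, 1987.
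\bibitem{eos} H. Edelsbrunner, J. O'Rourke, and R. Seidel, ``Constructing arrangements of lines and hyperplanes with applications,'' \emph{SIAM Journal on Computing}, vol. 15, 1986.
\bibitem{berman} P. Berman and G. Schnitger, ``On the complexity of approximating the independent set problem,'' \emph{Information and Computation}, vol. 96, 1992.
\bibitem{diday} E. Diday and G. Govaert, ``Classification automatique avec distances adaptatives,'' \emph{RAIRO Informatique}, vol. 11, 1977.
\bibitem{gamlath} B. Gamlath, X. Jia, A. Polak, and O. Svensson, ``Nearly-tight and oblivious algorithms for explainable clustering,'' in \emph{Proc. NeurIPS}, 2021. arXiv:2106.16147.
\bibitem{lv} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures \& Algorithms}, vol. 30, 2007.
\end{thebibliography}

\end{document}
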